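# Testing Symmetry with the Generalized Gamma Kernels: Sharp Conditions for the Normal Limit and the Size of Its Error

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper strengthens the limit theorem of Hirukawa and Sakudo for the split-sample symmetry test. Take two sub-samples of size $n$, any generalized gamma kernel, and a smoothing parameter $b\to0$. If the null density satisfies $\int_0^\infty x^{-1/2}f^2(x)dx<\infty$, the scaled statistic has a nondegenerate normal limit if and only if $nb^{1/4}\to\infty$. For such $b$, the integral condition is also necessary. Neither smoothness nor an additional kernel assumption is required. The limiting variance is explicit, and it shows that the earlier formula fails for the Weibull kernel. For bounded $f$ with a limit at the origin, an Edgeworth expansion holds over the whole range $nb^{1/4}\to\infty$. If that limit is positive, the Kolmogorov distance of the standardized statistic from normality has exact order $b^{1/4}+(nb^{1/4})^{-1}$.

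**Keywords:** asymmetric kernel; degenerate $U$-statistic; Edgeworth expansion; generalized gamma kernels; log-concavity; symmetry test

**MSC:** 62G10; 62G20

**JEL:** C12; C14

## 1. Introduction

Many econometric procedures, such as adaptive estimation (Bickel [1]), rely on symmetric disturbances. Kernel tests of this hypothesis compare a density estimate with its reflection (e.g., Ahmad and Li [2]). Fernandes, Mendes and Scaillet [3] split the sample at the origin and smooth both halves with the gamma ("G") kernel of Chen [4]. Hirukawa and Sakudo [5] ("HS" hereafter) carry this split-sample symmetry test ("SSST") over to the generalized gamma ("GG") kernels of [6].

Theorem 1 of HS gives a normal null limit under three restrictions. The densities are twice continuously differentiable, the smoothing parameter satisfies $nb\to\infty$, and the kernel obeys certain moment approximations (their Assumption 4). HS verify the last restriction for the modified gamma ("MG") and Nakagami-$m$ ("NM") kernels, and leave the Weibull kernel open.

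Related results fall into three groups.

1. *Asymmetric kernels.* Fernandes and Monteiro [7] prove a central limit theorem for gamma kernel functionals. Ouimet [8] treats a two-sample $V$-statistic with Wishart kernels. In dimension one he requires $nb^{1/2}\to\infty$ and a bounded continuous density with, among other conditions, $\int x^{-3}f^2<\infty$.
2. *Kernels of fixed shape.* After Hall [9], Jammalamadaka and Janson [10] obtain normal and infinitely divisible limits for statistics of interpoint distances. Li and Yuan [11] prove normality of Gaussian kernel tests for Sobolev densities, provided in dimension one that the bandwidth vanishes more slowly than $n^{-2}$.
3. *Accuracy.* Fan and Linton [12], Gao and Gijbels [13] and Cattaneo *et al.* [14] derive Edgeworth expansions for kernel-based $U$-statistics in regression problems. Döbler [15] gives a fourth-moment upper bound on the Kolmogorov distance for degenerate $U$-statistics.

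The aim of this paper is to find the conditions that the SSST really needs, and then to measure the error of its normal limit. There are three contributions.

First, Assumption 4 of HS is removed. Every GG kernel has a limiting shape from a one-parameter family, and this shape determines the variance. The formula of HS is correct exactly when the shape is Gaussian. For the Weibull kernel it is not.

Second, smoothness is replaced by $\int x^{-1/2}f^2<\infty$, and $nb\to\infty$ by $nb^{1/4}\to\infty$. Given either new condition, the other is necessary. For $b=n^{-r}$, the admissible range grows from $0<r<1$ to $0<r<4$.

Third, for bounded $f$ with a limit at the origin, we prove an Edgeworth expansion on that entire range. One correction is a skewness term of the kind found in [12,13]. The other is not of Hermite type and comes from the narrowing of the kernel near the origin. To our knowledge it has not appeared before for asymmetric kernels.

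The proofs combine log-concavity of the GG kernels with two known devices. These are Tikhomirov's [16] differential equation for characteristic functions and Götze's [17] symmetrization inequality (see also Bentkus and Götze [18]).

Section 2 classifies the kernels, Section 3 gives the limit theorems, and Section 4 gives the expansion. Section 5 concludes, and the Appendix contains all proofs.

Throughout, $c$ and $C$ are positive constants that may change between occurrences, and $a\asymp a'$ means $ca'\le a\le Ca'$. We write $\Phi$ and $\phi$ for the standard normal distribution function and density, $\psi$ for the digamma function, and $\mathcal K_0(z)=\int_0^\infty e^{-z\cosh t}dt$. A design point $x\ge0$ may vary with $b$. It is *interior* if $x/b\to\infty$ and *boundary* if $x/b$ stays bounded as $b\to0$.

## 2. Family of the GG Kernels: Limiting Shapes

For parameters $(\alpha,\beta,\gamma)$ depending continuously on $(x,b)$, let

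$$K_x(y)=\frac{\gamma y^{\alpha-1}\exp\{-(y/\vartheta)^\gamma\}}{\vartheta^\alpha\Gamma(\alpha/\gamma)}\mathbf 1\{y\ge0\},\qquad \vartheta=\frac{\beta\,\Gamma(\alpha/\gamma)}{\Gamma\{(\alpha+1)/\gamma\}}.$$

This density has mean $\beta$. We use only the following part of the definition of the GG family.

**Assumption 1.** (a) $\alpha,\gamma\ge1$ and $|\beta-x|\le Cb$. (b) For interior $x$ and each $\nu>0$, $\int K_x^\nu\sim V_I(\nu)(xb)^{(1-\nu)/2}$, where $V_I(\nu)\in(0,\infty)$ depends only on $\nu$. For boundary $x$, $\int K_x^2\asymp b^{-1}$.

Part (a) follows from Conditions 1 and 2 of HS. Part (b) follows from their Condition 5, whose quantity $A_{b,\nu}(x)$ equals $\int K_x^\nu$; the case $x/b\to0$, not listed there, is checked in Appendix A.1. Hence every GG kernel satisfies Assumption 1. By Stirling's formula, so does the G kernel, for which $(\alpha,\beta,\gamma)=(x/b+1,x+b,1)$.

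For $0<\kappa<\infty$, let $L_\kappa$ be the logarithm of a gamma variable with shape $\kappa$ and unit scale. Let $-L_0$ be standard exponential and $L_\infty$ standard normal.

**Lemma 1.** *Under Assumption 1 there are $\kappa\in[0,\infty]$ and a density $k$, that of a positive multiple of $L_\kappa-EL_\kappa$, such that for all interior $x$,*

$$\alpha/\gamma\to\kappa\quad\text{and}\quad\sqrt{xb}\,K_x\big(x+u_b\sqrt{xb}\big)\to k(u)$$

*whenever $u_b\to u$ and $k$ is continuous at $u$. Moreover, $\int k^2=V_I(2)$, and*

$$\rho:=\frac{\int k(u)k(-u)du}{\int k^2(u)du}=\begin{cases}4e^{-2},&\kappa=0,\\[2pt] 2^{2\kappa+1}e^{2\kappa\psi(\kappa)}\mathcal K_0\big(2e^{\psi(\kappa)}\big)/\Gamma(2\kappa),&0<\kappa<\infty,\\[2pt] 1,&\kappa=\infty.\end{cases}\tag{1}$$

*If $\kappa<\infty$, then $\rho<1$.*

The G, MG and NM kernels have $\kappa=\infty$. The Weibull kernel has $\alpha=\gamma$, so $\kappa=1$ and $\rho\approx0.893$. Below we write

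$$h(u):=k(u)+k(-u),\qquad\text{so that}\qquad\int h^2=2(1+\rho)V_I(2).$$

## 3. Tests for Symmetry Smoothed by an Arbitrary GG Kernel

### 3.1. SSST with Equal Sample Sizes

The SSST compares the nonnegative observations, $X_i$, with the absolute values of the negative ones, $Y_i$. As in Theorem 1 of HS, we begin with two samples of a common size $n$.

**Assumption 2.** $\{X_i\}$ and $\{Y_i\}$ are independent random samples from fixed densities $f$ and $g$ on $[0,\infty)$. The smoothing parameter is non-stochastic, and $b\to0$ as $n\to\infty$.

The null hypothesis $H_0$ is that $f=g$ almost everywhere, and $H_1$ is its negation. Put $H(x,y):=K_x(y)+K_y(x)$ and

$$\Psi_{ij}:=H(X_i,X_j)+H(Y_i,Y_j)-H(X_i,Y_j)-H(Y_i,X_j).$$

The statistic of HS is $I_n=n^{-2}\sum_{i<j}\Psi_{ij}$. Define

$$m:=nb^{1/4},\qquad \xi_{ij}:=\frac{b^{1/4}}n\Psi_{ij},\qquad S_n:=mI_n=\sum_{i<j}\xi_{ij},\qquad\tilde\sigma^2:=\sum_{i<j}\xi_{ij}^2 .$$

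With $\hat q(x):=n^{-1}\sum_j\{K_x(X_j)+K_x(Y_j)\}$, the variance estimator of HS is

$$\hat\sigma^2=\frac{2V_I(2)}n\sum_{i=1}^n\big\{X_i^{-1/2}\hat q(X_i)+Y_i^{-1/2}\hat q(Y_i)\big\}.$$

Finally, let

$$J_\nu:=\int_0^\infty x^{-1/2}\Big\{\frac{f(x)+g(x)}2\Big\}^\nu dx,\qquad\sigma^2:=4(1+\rho)V_I(2)J_2.\tag{2}$$

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold.*

*(i) Let $H_0$ hold and $J_2<\infty$. Then $S_n$ has a nondegenerate normal limit if and only if $nb^{1/4}\to\infty$, and in that case*

$$nb^{1/4}I_n\xrightarrow{d}N(0,\sigma^2).$$

*If $m\to0$, then $S_n\xrightarrow{p}0$. If $m\to m_0\in(0,\infty)$, then $S_n$ converges to the non-normal infinitely divisible law with characteristic function*

$$\exp\Big[-2m_0^2\int_0^\infty\!\!\int_{\mathbb R}\Big\{1-\cos\frac{t\,h(u)}{m_0\sqrt x}\Big\}\sqrt x\,f^2(x)\,du\,dx\Big].\tag{3}$$

*(ii) Let $J_2<\infty$, under either hypothesis. If $nb^{1/4}\to\infty$, then $\tilde\sigma^2\xrightarrow{p}\sigma^2$. If $nb\to\infty$, then $\hat\sigma^2\xrightarrow{p}8V_I(2)J_2$.*

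*(iii) If $H_0$ holds, $nb^{1/4}\to\infty$ and $J_2=\infty$, then $S_n$ is not bounded in probability.*

The condition $J_2<\infty$ holds for all bounded densities, however irregular. It also permits a pole $x^{-a}$ at the origin with $a<1/4$. Under $H_0$, $J_2<\infty$ and $nb^{1/4}\to\infty$, the statistic

$$\tilde T_n:=S_n/\tilde\sigma$$

is asymptotically standard normal, and it involves no kernel constant.

The next corollary answers the question left open in footnote 1 of HS.

**Corollary 1.** *Under Assumptions 1 and 2, $H_0$ and $J_2<\infty$,*

$$b^{1/2}E\{K_{X_1}(X_2)K_{X_2}(X_1)\}\to\rho V_I(2)J_2 .$$

*Thus Assumption 4(b) of HS, which requires the limit $V_I(2)J_2$, holds if and only if $\kappa=\infty$. In particular, it fails for the Weibull kernel. If also $nb\to\infty$, their test statistic satisfies $S_n/\hat\sigma\xrightarrow{d}N(0,(1+\rho)/2)$.*

The test remains consistent over the enlarged range of $b$.

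**Proposition 1.** *Let Assumptions 1 and 2 hold, with $J_2<\infty$, $f,g\in L^2$ and $nb^{1/4}\to\infty$. Then $\tilde T_n/m\xrightarrow{p}\sigma^{-1}\int(f-g)^2$, which is positive under $H_1$.*

### 3.2. SSST with Unequal Sample Sizes

Splitting an actual sample gives sizes $n_1$ and $n_2$, and $n_1/n_2\to1$ almost surely under symmetry. HS then use

$$I_{n_1,n_2}=\frac1{n_1^2}\sum_{i<j}H(X_i,X_j)+\frac1{n_2^2}\sum_{i<j}H(Y_i,Y_j)-\frac1{n_1n_2}\sum_{i\ne j}H(X_i,Y_j).$$

Let $n=\min(n_1,n_2)$, and compute $I_n$ and $\tilde\sigma$ from the first $n$ observations of each sub-sample.

**Proposition 2.** *Under Assumptions 1 and 2, $H_0$, $J_2<\infty$ and $n_1/n_2\to1$, we have $nb^{1/4}(I_{n_1,n_2}-I_n)\to0$ in mean square.*

Now take $N$ independent observations from a density $p$ that is symmetric about zero, with $\int|x|^{-1/2}p^2<\infty$. Conditioning on their signs shows that $nb^{1/4}I_{n_1,n_2}/\tilde\sigma\xrightarrow{d}N(0,1)$ whenever $b\to0$ and $Nb^{1/4}\to\infty$.

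## 4. Accuracy of the Normal Approximation

We return to equal sample sizes. Let $\sigma_n^2:=\operatorname{Var}(S_n)$ and

$$\varepsilon:=b^{1/4}+\frac1{nb^{1/4}},\qquad d_n:=\sup_z|\Pr(S_n\le\sigma_nz)-\Phi(z)|,\qquad\Omega(z):=\int_0^\infty t^2e^{-t^2/2}\sin(tz)\,dt.$$

**Theorem 2.** *Suppose that Assumptions 1 and 2 and $H_0$ hold, that $f$ is bounded, and that $nb^{1/4}\to\infty$.*

*(i) $d_n=O(\varepsilon)$.*

*(ii) If $f(0+)$ exists, then uniformly in $z$,*

$$\Pr(S_n\le\sigma_nz)=\Phi(z)+A_1b^{1/4}(1-z^2)\phi(z)+\frac{A_2}{nb^{1/4}}\Omega(z)+o(\varepsilon),\tag{4}$$

*where, with $*$ denoting convolution,*

$$A_1=\frac{4\,(h*h*h)(0)\,J_3}{3\sigma^3},\qquad A_2=\frac{f(0+)^2\int h^3}{3\sigma^3}.$$

*(iii) If $f(0+)$ exists and is positive, then $d_n\asymp\varepsilon$.*

The proof traces the term with $\Omega$ to pairs of observations at distance of order $m^{-2}$ from the origin. In case (iii), the smallest possible order of $d_n$ is $n^{-1/2}$, attained at $b\asymp n^{-2}$. The choice $b\asymp n^{-4/9}$ of HS gives exactly $n^{-1/9}$.

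By Proposition 1, a smaller $b$ also slows the divergence of the statistic under $H_1$. It is therefore useful to remove the leading error at conventional values of $b$. In the spirit of [12], we do this by correcting the critical value. Put $\tilde\mu:=6\sum_{i<j<l}\xi_{ij}\xi_{jl}\xi_{li}$.

**Corollary 2.** *Under the conditions of Theorem 2(ii) and $nb\to\infty$, for each fixed $z$,*

$$\Pr(\tilde T_n>z)=1-\Phi(z)+A_1b^{1/4}(z^2-1)\phi(z)+o(b^{1/4}),$$

$$\Pr\Big\{\tilde T_n>z+\frac{\tilde\mu(z^2-1)}{6\tilde\sigma^3}\Big\}=1-\Phi(z)+o(b^{1/4}).$$

## 5. Conclusions

For every GG kernel, the SSST has a normal null limit when $\int x^{-1/2}f^2<\infty$, $b\to0$ and $nb^{1/4}\to\infty$. Neither the integral condition nor the lower restriction on $b$ can be relaxed while the other is kept. The variance depends on the limiting shape of the kernel through (1). For equal sample sizes and bounded densities with $f(0+)>0$, the standardized statistic has a normal approximation error of exact order $b^{1/4}+(nb^{1/4})^{-1}$. These results are asymptotic, and they concern a known axis of symmetry and a non-stochastic smoothing parameter.

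## Appendix A

Limits are taken along any sequence with $n\to\infty$ and $b\to0$. Bounds are asserted for large $n$ and small $b$.

### Appendix A.1. Proof of Lemma 1

Since $\alpha,\gamma\ge1$, the density $K_x$ is log-concave. We use two facts about such densities.

* **(F1)** A log-concave density with mean zero and variance one is at most $Ce^{-c|u|}$, with absolute constants (Kim and Samworth [19], Theorem 5(a) of the arXiv version).
* **(F2)** If log-concave densities converge weakly to a log-concave density $k$, they converge uniformly on closed sets of continuity points of $k$ (Schuhmacher, Hüsler and Dümbgen [20], Theorem 2.1).

**Step 1: An envelope.** Let $W$ have density $K_x$ and standard deviation $s$. Then $\int K_x^2\asymp1/s$. The upper bound follows from (F1), and the lower bound from the Chebyshev and Cauchy–Schwarz inequalities.

We first check the case $x/b\to0$ mentioned in Section 2. There, Conditions 1 and 2 of HS give $\beta\asymp b$ and $\alpha\le C$. As $K_x(y)/y^{\alpha-1}$ decreases, $yK_x(y)\le\alpha$, and hence $s\ge c\beta$. Also $\Pr(W\le2\beta)\ge1/2$ gives $\int K_x^2\ge1/(8\beta)$. Thus $\int K_x^2\asymp1/b$.

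Put $\ell(x):=\sqrt{b(x+b)}$. Every sequence of design points has an interior or a boundary subsequence. So Assumption 1(b) gives $s\asymp\ell(x)$ uniformly in $x\ge0$. Because $|\beta-x|\le C\ell(x)$, (F1) yields

$$K_x(y)\le\frac C{\ell(x)}\exp\Big\{-\frac{c|y-x|}{\ell(x)}\Big\}.\tag{A1}$$

**Step 2: Subsequential limits.** Let $x$ be interior. Along a subsequence, $\alpha/\gamma\to\kappa\in[0,\infty]$, $s/\sqrt{xb}\to s_0\in(0,\infty)$ and $(W-\beta)/s\xrightarrow{d}W_0$. By (F1), $W_0$ has mean zero and variance one. Since $s/\beta\to0$, also $(\beta/s)\log(W/\beta)\xrightarrow{d}W_0$.

In law, $\log W=\log\vartheta+L_{\alpha/\gamma}/\gamma$. Moreover, $aL_a\xrightarrow{d}L_0$ as $a\to0$, and $\sqrt a(L_a-\log a)\xrightarrow{d}L_\infty$ as $a\to\infty$. By convergence of types, $W_0$ is distributed as a positive multiple of $L_\kappa-EL_\kappa$.

Let $k$ be the density of $s_0W_0$. Then (F2) gives the stated convergence along the subsequence. Dominated convergence, justified by (A1), gives $\int k^\nu=V_I(\nu)$ for all $\nu>0$.

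**Step 3: Uniqueness.** For $0<\kappa<\infty$, we have $\int k^\nu=c^{\nu-1}\Gamma(\nu\kappa)\nu^{-\nu\kappa}\Gamma(\kappa)^{-\nu}$ for some $c>0$. The integral formula for $\psi'$ then gives

$$(\log V_I)''(1)=\kappa^2\psi'(\kappa)-\kappa=\int_0^\infty te^{-t}Q(t/\kappa)dt,\qquad Q(t):=\frac1{1-e^{-t}}-\frac1t .$$

The function $Q$ increases strictly from $1/2$ to $1$, because $Q'(t)=t^{-2}-\{2\sinh(t/2)\}^{-2}>0$. For $\kappa=0$ and $\kappa=\infty$, $(\log V_I)''(1)$ equals $1$ and $1/2$, respectively. Hence $V_I$ determines $\kappa$, and $V_I(2)$ then determines the scale of $k$. The limit therefore does not depend on the subsequence.

**Step 4: The constant $\rho$.** The ratio $\rho$ is scale invariant. For the density $\exp(\kappa t-e^t)/\Gamma(\kappa)$ of $L_\kappa$, centered at its mean $\psi(\kappa)$, the numerator and denominator are

$$\frac{e^{2\kappa\psi(\kappa)}}{\Gamma(\kappa)^2}\int_{\mathbb R}e^{-2e^{\psi(\kappa)}\cosh u}du\qquad\text{and}\qquad\frac{\Gamma(2\kappa)}{4^\kappa\Gamma(\kappa)^2}.$$

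For $\kappa=0$ they are $2e^{-2}$ and $1/2$. By the Cauchy–Schwarz inequality, $\rho\le1$, with equality exactly when $k$ is even. This happens exactly when $\kappa=\infty$. □

### Appendix A.2. Proof of Theorem 1

Write $Z_i=(X_i,Y_i)$ and $\xi_{ij}=\xi(Z_i,Z_j)$, and let $Z$ be an independent copy of $Z_1$. Put $q=f+g$ and

$$\|q\|_*^2:=\int_0^\infty x^{-1/2}q^2,\qquad\Lambda:=\sup_x\int H(x,y)q(y)dy,$$

$$v(z):=E\xi^2(z,Z),\qquad\lambda:=\sup_zE|\xi(z,Z)|\le2b^{1/4}\Lambda/n .$$

Inside expectations, $v$ stands for $v(Z_1)$.

Given $x$, we parametrize $y$ by $u=2\{\ell(y)-\ell(x)\}/b$, so that $dy=\ell(y)du$. Integrands are zero when $u$ corresponds to no $y\ge0$.

Let $\mathcal G_L$ be the class of continuous even functions $G$ such that

$$|G(a+a')-G(a)-G(a')|\le L|aa'|\quad\text{for all }a,a'.$$

Such functions satisfy $|G(w)|\le Lw^2/2$. The class contains every even $G$ with $G(0)=0$ and an $L$-Lipschitz derivative. Also, $G_\tau(w):=w\sin(\tau w)/\tau$ belongs to $\mathcal G_2$ for every $\tau>0$.

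The proof requires three lemmata, all under Assumptions 1 and 2.

**Lemma A1.** *(a) $H(x,y)\le Ce^{-c|u|}/\max\{\ell(x),\ell(y)\}$. For interior $x$ and almost every fixed $u$, $\ell(y)/\ell(x)\to1$, $\ell(x)K_x(y)\to k(u)$ and $\ell(x)K_y(x)\to k(-u)$.*

*(b) $\int H^r(x,y)dy\le C\ell(x)^{1-r}$ for $1\le r\le4$, and $\int H^2(x,y)\ell(y)dy\le C$.*

*(c) $b^{1/2}\iint H^2(x,y)|q_1(x)q_2(y)|\,dx\,dy\le C\|q_1\|_*\|q_2\|_*$ for all $q_1,q_2$.*

**Lemma A2.** *Let $J_2<\infty$. Then (a) $b^{1/4}\Lambda\to0$; (b) $n^2v(Z_1)$ is uniformly integrable; and (c) if $G_n\in\mathcal G_L$ converges locally uniformly to $G$, then*

$$b^{-1/2}EG_n(m\xi_{12})\to\int_0^\infty\!\!\int_{\mathbb R}G\{x^{-1/2}h(u)\}\,x^{1/2}q^2(x)\,du\,dx.$$

*In particular,*

$$\tbinom n2E\xi_{12}^2\to\sigma^2,\qquad\lim_{M\to\infty}\limsup_n\,n^2E\big[\xi_{12}^2\mathbf 1\{m|\xi_{12}|>M\}\big]=0.\tag{A2}$$

**Lemma A3.** *Let $H_0$ hold and $J_2<\infty$. Put $\chi(t):=Ee^{\mathrm itS_n}$ and $a(t):=\binom n2E\{\xi_{12}\sin(t\xi_{12})\}$. Then $\chi'=-a\chi+R_1+R_2+R_3$, where*

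$$|R_1|\le\frac{C|t|^3}n,\qquad|R_2|\le|t|\,E\{n^2v\min(2,t^2nv)\},\qquad|R_3|\le Ct^2n\lambda .$$

#### Appendix A.2.1. Proof of Lemma A1

We have $y-x=u\{\ell(x)+\ell(y)\}/2$. Since $\ell\ge b$, both $\ell(y)/\ell(x)$ and its reciprocal are at most $1+|u|/2$. The bound in (a) now follows from (A1). For interior $x$, $b/\ell(x)\to0$ and $\ell(x)\sim\sqrt{xb}$, and $y$ is interior as well. Lemma 1 gives the limits.

Part (b) follows from (a) by integrating in $u$. Part (c) follows from the Cauchy–Schwarz inequality, (b) and $b^{1/2}/\ell(x)\le x^{-1/2}$. □

#### Appendix A.2.2. Proof of Lemma A2

Write $q=q_1+q_2$ with $q_1=\min(q,M)$. Then $\|q_2\|_*\to0$ as $M\to\infty$.

(a) By Lemma A1(b) and $y^{1/2}\le b^{-1/2}\ell(y)$,

$$\int H(x,y)q(y)dy\le CM+\Big\{\int H^2(x,y)y^{1/2}dy\Big\}^{1/2}\|q_2\|_*\le CM+Cb^{-1/4}\|q_2\|_*.$$

Multiply by $b^{1/4}$, let $b\to0$, and then let $M\to\infty$.

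(b) Put $Tq(x):=b^{1/2}\int H^2(x,y)q(y)dy$. Then $n^2v(Z_1)\le4\{Tq(X_1)+Tq(Y_1)\}$. We have $Tq_1(x)\le CMx^{-1/2}$, and $\int x^{-1/2}q\le\sqrt2\|q\|_*+2<\infty$. By Lemma A1(c), $\int q\,Tq_2\le C\|q\|_*\|q_2\|_*$. So $n^2v(Z_1)$ is bounded by a fixed integrable variable plus one of arbitrarily small mean.

(c) Any two of the four terms of $\Psi_{12}$ share at most one variable. Their product therefore has absolute mean at most $\Lambda^2$. Since $m\xi_{12}=b^{1/2}\Psi_{12}$, the definition of $\mathcal G_L$ gives

$$b^{-1/2}EG_n(m\xi_{12})=b^{-1/2}\iint G_n\{b^{1/2}H(x,y)\}q(x)q(y)\,dx\,dy+O(Lb^{1/2}\Lambda^2).\tag{A3}$$

The remainder vanishes by (a). By Lemma A1(c), the main term and its claimed limit are quadratic forms in $q$ that are uniformly bounded for $\|\cdot\|_*$. It is thus enough to treat continuous $q$ with compact support in $(0,\infty)$. The main term then equals

$$\iint G_n\{b^{1/2}H(x,y)\}\sqrt{y+b}\;q(x)q(y)\,du\,dx,$$

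and Lemma A1(a) with dominated convergence gives the limit.

For (A2), take $G(w)=w^2$ and then $G(w)=4(|w|-M/2)_+^2$. The latter dominates $w^2\mathbf 1\{|w|>M\}$. □

#### Appendix A.2.3. Proof of Lemma A3

Under $H_0$, swapping the coordinates of $Z_i$ preserves its law and changes the sign of $\xi(Z_i,\cdot)$. Hence every odd function of $\xi_{12}$ has conditional mean zero given $Z_1$, and also given $Z_2$. In particular, $\sigma_n^2=\binom n2E\xi_{12}^2$.

Write $S_n=\xi_{12}+D_1+D_2+S'$, where $D_i=\sum_{j\ge3}\xi_{ij}$ and $S'$ is independent of $(Z_1,Z_2)$. In the identity $\chi'(t)=\mathrm i\binom n2E(\xi_{12}e^{\mathrm itS_n})$, split $e^{\mathrm it\xi_{12}}$ into its cosine and sine. This gives the differential equation with

$$\begin{aligned}R_1&=a(t)\,E\big(e^{\mathrm itS_n}-e^{\mathrm itS'}\big),\\ R_2&=-\tbinom n2E\big[\xi_{12}\sin(t\xi_{12})\{e^{\mathrm it(D_1+D_2)}-1\}e^{\mathrm itS'}\big],\\ R_3&=\mathrm i\tbinom n2E\big[\xi_{12}\cos(t\xi_{12})(e^{\mathrm itD_1}-1)(e^{\mathrm itD_2}-1)e^{\mathrm itS'}\big].\end{aligned}\tag{A4}$$

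The two subtractions in $R_3$ are allowed because $w\cos(tw)$ is odd.

For $R_1$, use $|a(t)|\le\sigma_n^2|t|$. Also, $S_n-S'$ has mean zero given $Z_3,\dots,Z_n$, and its variance is $O(1/n)$.

For $R_2$, swap the coordinates of both $Z_1$ and $Z_2$. This fixes $\xi_{12}$ and reverses $D_1+D_2$, so the exponential in braces can be replaced by a cosine. Now $1-\cos\{t(D_1+D_2)\}\le\sum_{i=1}^2\min(2,t^2D_i^2)$. Given $Z_1$, the variables $\xi_{12}$ and $D_1$ are independent, and $E(D_1^2|Z_1)\le nv$. Jensen's inequality gives the bound.

For $R_3$, use

$$E|\xi_{12}D_1D_2|\le E(|\xi_{12}|D_1^2)\le\lambda ED_1^2\le C\lambda/n.\tag{A5}$$

□

#### Appendix A.2.4. Proof of Theorem 1

**(i)** By Lemma A2, the remainders in Lemma A3 vanish locally uniformly in $t$. Solving the equation gives

$$\chi(t)=\exp\Big\{-\int_0^ta(s)ds\Big\}+o(1).$$

For $t>0$,

$$a(t)=\frac{n-1}{2n}\,t\,b^{-1/2}EG_{t/m}(m\xi_{12}).$$

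Locally uniformly, $G_\tau(w)\to w^2$ as $\tau\to0$, and $G_\tau(w)\to0$ as $\tau\to\infty$. Apply Lemma A2(c) and the bound $|a(t)|\le C|t|$. The limit of $\chi(t)$ is then $e^{-\sigma^2t^2/2}$, (3) or $1$, according as $m$ tends to $\infty$, $m_0$ or $0$.

The exponent in (3) is of Lévy–Khintchine form and is not identically zero. By dominated convergence it is $o(t^2)$ as $t\to\infty$, so the law is not normal. If $m\not\to\infty$, some subsequence of $m$ converges in $[0,\infty)$. This rules out a nondegenerate normal limit.

**(ii)** Let

$$\zeta_{ij}:=\xi_{ij}^2\mathbf 1\{m|\xi_{ij}|\le M,\ n^2v(Z_i)\le M,\ n^2v(Z_j)\le M\}.$$

By (A2) and Lemma A2(b), $\limsup_nE|\tilde\sigma^2-\sum_{i<j}\zeta_{ij}|\to0$ as $M\to\infty$. For fixed $M$,

$$\operatorname{Var}\Big(\sum_{i<j}\zeta_{ij}\Big)\le n^2E\zeta_{12}^2+n^3E\{E(\zeta_{12}|Z_1)^2\}\le CM^2(m^{-2}+n^{-1})\to0.$$

Since $E\tilde\sigma^2\to\sigma^2$, the first claim follows.

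For the second, let $q^*$ be the Hardy–Littlewood maximal function of $q$. The maximal operator is bounded on $L^2(|x|^{-1/2}dx)$ (Muckenhoupt [21]), so $\int x^{-1/2}qq^*<\infty$. By (A1), $\int K_xq\le Cq^*(x)$, and $\int K_xq\to q(x)$ at Lebesgue points.

Let $\hat q_{-i}$ be $\hat q$ with its $i$th summand deleted. As $K_x\le C/b$, we have $|\hat q-\hat q_{-i}|\le C/(nb)$ and $\operatorname{Var}\{\hat q_{-i}(x)\}\le Cq^*(x)/(nb)$. Thus $E|\hat q_{-i}(x)-q(x)|$ tends to zero almost everywhere and is at most $Cq^*(x)$. By dominated convergence and $\int x^{-1/2}q<\infty$, replacing $\hat q$ by $q$ changes $\hat\sigma^2$ by $o(1)$ in $L^1$. The law of large numbers gives the limit $2V_I(2)\|q\|_*^2=8V_I(2)J_2$.

**(iii)** Let $\omega=\int\min(f,M)$ and $f_M=\min(f,M)/\omega$, with $M$ so large that $\omega^2>1/2$. The law of $Z_i$ is a mixture that gives weight $\omega^2$ to $f_M\otimes f_M$. With probability tending to one, at least $\lfloor n/2\rfloor$ pairs come from this component. Applying (ii) to those pairs gives

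$$\tilde\sigma^2\ge(1+\rho)V_I(2)\|f_M\|_*^2+o_p(1).$$

As $M$ is arbitrary, $\tilde\sigma^2\xrightarrow{p}\infty$.

Given the unordered pairs $\{X_i,Y_i\}$, $S_n$ is a quadratic form in independent random signs, with zero diagonal and variance $\tilde\sigma^2$. Its conditional fourth moment is at most $81\tilde\sigma^4$ by Bonami's inequality [22]. The Paley–Zygmund inequality gives $\Pr(S_n^2\ge\tilde\sigma^2/2)\ge1/324$. Hence $S_n$ is not bounded in probability. □

### Appendix A.3. Proof of Corollary 1

We have $K_x(y)K_y(x)\le H^2(x,y)$. By Lemma A1(a), $\ell(x)^2K_x(y)K_y(x)\to k(u)k(-u)$. The approximation argument following (A3) therefore gives the limit $J_2\int k(u)k(-u)du$. The remaining statements follow from Lemma 1 and Theorem 1. □

### Appendix A.4. Proof of Proposition 1

Let $\mathcal H$ be the integral operator with kernel $H$. By Lemma A1(b) and Schur's test, it is bounded on $L^2$ uniformly in $b$. If $\delta$ is continuous with compact support in $(0,\infty)$, Lemma A1(a) gives $\mathcal H\delta(x)\to2\delta(x)$ and $|\mathcal H\delta(x)|\le Ce^{-c\sqrt x}$. Hence $\mathcal H\delta\to2\delta$ in $L^2$, first for these $\delta$ and then for all $\delta\in L^2$.

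Take $\delta=f-g$. Because $f,g\in L^2$,

$$E(\Psi_{12}|Z_1)=\mathcal H\delta(X_1)-\mathcal H\delta(Y_1)\to2\{\delta(X_1)-\delta(Y_1)\}\quad\text{in }L^1.$$

So $EI_n\to\int\delta^2$, and the linear Hoeffding component of $I_n$ is $o_p(1)$ by the law of large numbers. The degenerate component has variance $O(n^{-2}E\Psi_{12}^2)=O(m^{-2})$. Theorem 1(ii) completes the proof. □

### Appendix A.5. Proof of Proposition 2

In terms of the pooled sample $\{W_r\}$,

$$I_{n_1,n_2}-I_n=\sum_{r<s}c_{rs}H(W_r,W_s),$$

where the array $c_{rs}$ is symmetric with zero diagonal. The coefficient array of $I_n$ has zero row sums, and that of $I_{n_1,n_2}$ has row sums $O(n^{-2})$. Moreover, $c_{rs}=o(n^{-2})$ uniformly, apart from $o(n^2)$ entries that are $O(n^{-2})$. Thus $\sum c_{rs}^2=o(n^{-2})$.

Hoeffding's decomposition bounds the mean square of the difference by

$$C\Lambda^2n^{-2}+o(n^{-2})\,EH^2(X_1,X_2).$$

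After multiplication by $n^2b^{1/2}$, this vanishes by Lemmata A1(c) and A2(a). □

### Appendix A.6. Proof of Theorem 2

The conditions of Theorem 2 are in force throughout this section. Boundedness of $f$ and Lemma A1(b) give

$$\Lambda\le C,\qquad\lambda\le Cb^{1/4}/n,\qquad v(x,y)\le Cn^{-2}\{(x+b)^{-1/2}+(y+b)^{-1/2}\}.\tag{A6}$$

Since $\varepsilon\ge2n^{-1/2}$, and $b\ge n^{-4}$ eventually, it follows that

$$Ev^{3/2}\le Cn^{-3},\qquad n^3Ev^2\le Cn^{-1}\log(1/b)=o(\varepsilon).\tag{A7}$$

Let $p=\lfloor n/7\rfloor$, and let $B,B'$ be disjoint index sets of size $p$. Define

$$\theta(t):=\sup_{|U|,|U'|\le1}\Big|E\Big[U(Z_B)\,U'(Z_{B'})\exp\Big(\mathrm it\sum_{i\in B,\,j\in B'}\xi_{ij}\Big)\Big]\Big|,$$

where $U,U'$ are measurable complex functions. Three further lemmata are needed.

**Lemma A4.** *For each $M\ge1$, $\theta(t)\le C_M(1+|t|)^{-2}$ on $|t|\le M/\varepsilon$.*

**Lemma A5.** *For all $t$, $|\sigma_n^2t-a(t)|\le C\varepsilon(|t|+t^2)$. If $f(0+)$ exists, then for fixed $t$,*

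$$\sigma_n^2t-a(t)=3\pi\sigma^3A_2\,t|t|/m+o(\varepsilon).$$

**Lemma A6.** *We have $\mu_n:=n(n-1)(n-2)E(\xi_{12}\xi_{23}\xi_{31})\sim6\sigma^3A_1b^{1/4}$. For fixed $t$,*

$$R_3(t)=-\tfrac12\mathrm it^2\mu_ne^{-\sigma^2t^2/2}+o(\varepsilon).$$

#### Appendix A.6.1. Proof of Lemma A4

Constants in this proof may depend on $M$, and we may assume $t\ne0$.

**Step 1: Symmetrization.** Apply the Cauchy–Schwarz inequality in $Z_B$, and expand the square using an independent copy of $Z_{B'}$. Swapping the coordinates of that copy turns differences of $\xi$ into sums. Therefore

$$\theta^2(t)\le E\,|E_Z\cos\{t\Delta(Z)\}|^p,\qquad\Delta(z):=\sum_{j=1}^{2p}\xi(z,Z_j),$$

where $E_Z$ integrates over $Z$ only. The sine part is absent because $\Delta$ changes sign when the coordinates of $z$ are swapped.

Let $\mathcal B=[\delta,\infty)^2$, with $\delta>0$ chosen below. As $|\cos w|\le1-\frac12\sin^2w$,

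$$\theta^2(t)\le Ee^{-V/2},\qquad V:=p\,E_Z\big[\sin^2\{t\Delta(Z)\}\mathbf 1_{\mathcal B}(Z)\big].$$

**Step 2: The mean of $V$.** The function $h$ is positive everywhere and vanishes at infinity. Apply Lemma A2(c) to a smooth even $G$ with $0\le G(w)\le w^2$ that is positive exactly on $0<|w|<1/M$. This shows that $n^2E[\xi_{12}^2\mathbf 1\{m|\xi_{12}|\le1/M\}]$ is bounded away from zero. By (A6), we can fix $\delta$ so small that

$$n^2E\big[\xi_{12}^2\mathbf 1\{m|\xi_{12}|\le1/M\}\mathbf 1_{\mathcal B}(Z_1)\big]\ge c.\tag{A8}$$

For $z\in\mathcal B$, we have $|\xi(z,\cdot)|\le C/m$ and $v(z)\le Cn^{-2}$. Put $s(z):=E\sin^2\{t\xi(z,Z)\}$. Since $t^2\le M^2n$, we get $s(z)\le C/n$ on $\mathcal B$. Hence, for $z\in\mathcal B$,

$$E\sin^2\{t\Delta(z)\}=\tfrac12\big[1-\{1-2s(z)\}^{2p}\big]\ge c\,p\,s(z).$$

Also $|t|\le Mm$, so $\sin^2(t\xi_{12})\ge t^2\xi_{12}^2/2$ on the event in (A8). It follows that $EV\ge ct^2$.

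**Step 3: Concentration of $V$.** Let $\Delta_j$ and $V_j$ be $\Delta$ and $V$ with the $j$th summand of $\Delta$ omitted. For $z\in\mathcal B$,

$$E\Delta_j^4(z)\le C(n^{-2}+n^{-1}m^{-2}),\qquad\text{so}\qquad\|\Delta_j(z)\|_4\le C(n^{-1/2}+m^{-1}).$$

Use $|\sin^2(w+w')-\sin^2w|\le|w'|(2|w|+|w'|)$, and apply Minkowski's inequality conditionally on $Z_j$. This gives

$$\|V-V_j\|_4\le Cpt^2\lambda(n^{-1/2}+m^{-1})\le Ct^2\varepsilon/\sqrt n.$$

Since $V_j$ does not depend on $Z_j$, the $j$th martingale difference of $V$ has $L^4$ norm at most $2\|V-V_j\|_4$. Burkholder's inequality gives $\|V-EV\|_4\le Ct^2\varepsilon$. Thus $\Pr(V<EV/2)\le C\varepsilon^4$, and

$$\theta^2(t)\le e^{-ct^2}+C\varepsilon^4\le C(1+|t|)^{-4}.$$

□

#### Appendix A.6.2. Proof of Lemma A5

Let $G(w)=w^2-w\sin w$. Then $G\in\mathcal G_4$ and $0\le G(w)\le2\min(w^2,w^4)$. By (A3), applied to $w\mapsto m^2G(tw/m)$,

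$$t\{\sigma_n^2t-a(t)\}=\tbinom n2EG(t\xi_{12})=\frac{2(n-1)}{nm}P_n+O(t^2b^{1/2}),$$

where $P_n:=mn^2EG\{tb^{1/4}H(X_1,X_2)/n\}$.

Substitute $x=r/m^2$, parametrize $y$ by $u$, and put $\zeta=(r+m^2b)^{1/2}$. Then

$$P_n=\int_0^\infty\!\!\int_{\mathbb R}G\Big\{\frac{t\ell(x)H(x,y)}\zeta\Big\}\,\zeta\,\frac{\ell(y)}{\ell(x)}f(x)f(y)\,du\,dr.$$

By Lemma A1(a), the integrand is at most $Ce^{-c|u|}\min(t^2r^{-1/2},t^4r^{-3/2})$. Hence $P_n\le C|t|^3$, which proves the first claim.

For the second claim, pass to subsequences. If $m^2b$ is bounded away from zero, then $1/m=O(b^{1/2})=o(\varepsilon)$, and both sides are $o(\varepsilon)$.

If $m^2b\to0$, then $x=r/m^2$ is interior and tends to zero. Dominated convergence gives

$$P_n\to f(0+)^2\iint G\{th(u)r^{-1/2}\}r^{1/2}\,du\,dr=2f(0+)^2|t|^3\int h^3\int_0^\infty\frac{w-\sin w}{w^3}dw.$$

The last integral equals $\pi/4$, and the claim follows. □

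#### Appendix A.6.3. Proof of Lemma A6

**Step 1: The third moment.** Expand $\Psi_{12}\Psi_{23}\Psi_{31}$ into 64 products. Eight of them form a triangle on three variables and have a positive sign. The others form graphs without cycles, so their means are at most $\Lambda^3$ in absolute value.

By Lemma A1,

$$b^{1/2}\iint H(x,y)H(y,y')H(y',x)\,dy\,dy'\le Cx^{-1/2}.$$

Hölder's inequality shows that $b^{1/2}$ times the triangle integral is a uniformly bounded trilinear form on $L^3(x^{-1/2}dx)$. To find its limit, we may thus take $f$ continuous with compact support in $(0,\infty)$.

If $y,y'$ have coordinates $u,u'$ relative to $x$, then $y'$ has coordinate $u'-u$ relative to $y$. Lemma A1(a) and dominated convergence give the limit $(h*h*h)(0)J_3$. Hence $\mu_n\sim8b^{1/4}(h*h*h)(0)J_3$, as stated.

**Step 2: Linearizing $R_3$.** Since $|1-\cos w|\le|w|$, replacing $\cos(t\xi_{12})$ by one in (A4) costs at most

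$$|t|^3n^2E(\xi_{12}^2D_1^2)\le|t|^3n^3Ev^2=o(\varepsilon).$$

Next put $e_1:=|e^{\mathrm itD_1}-1-\mathrm itD_1|$, so that $e_1^2\le C\min(D_1^2,D_1^4)$. Split $D_1=D'+D''$, where $D'$ collects the terms with $|\xi_{1j}|\le\eta$. Given $Z_1$, each part is a sum of independent centered variables. Since $\min(D_1^2,D_1^4)\le16\{(D')^4+(D'')^2\}$,

$$nEe_1^2\le C\big(\eta^2+n^3Ev^2+n^2E[\xi_{12}^2\mathbf 1\{|\xi_{12}|>\eta\}]\big).$$

As $\eta>0$ is arbitrary, (A2) and (A7) give $nEe_1^2\to0$. By the Cauchy–Schwarz inequality,

$$n^2E(|\xi_{12}|e_1|D_2|)\le n^2\lambda\|e_1\|_2\|D_2\|_2=o(b^{1/4}).$$

The same holds with the indices 1 and 2 exchanged. Consequently,

$$R_3=-\mathrm it^2E(\Theta e^{\mathrm itS'})+o(\varepsilon),\qquad\Theta:=\tbinom n2E(\xi_{12}D_1D_2\,|\,Z_3,\dots,Z_n).$$

**Step 3: Concentration of $\Theta$.** We have $E\Theta=\mu_n/2$ and

$$\Theta=\tbinom n2\sum_{j,l\ge3}w(Z_j,Z_l),\qquad w(z,z'):=E\{\xi(z,Z_1)\xi_{12}\xi(Z_2,z')\}.$$

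By Schur's test, the operator with kernel $\xi$ has norm at most $\lambda$ on $L^2$ of the law of $Z$. Therefore $|w(z,z)|\le\lambda v(z)$ and $Ew^2(Z_3,Z_4)\le\lambda^4E\xi_{12}^2$. The kernel $w$ is degenerate, so

$$\operatorname{Var}\Theta\le Cn^4\big(n^2\lambda^4E\xi_{12}^2+n\lambda^2Ev^2\big)=o(b^{1/2}).$$

Finally, $Ee^{\mathrm itS'}\to e^{-\sigma^2t^2/2}$ by Theorem 1. □

#### Appendix A.6.4. Proof of Theorem 2

Put $R:=(\sigma_n^2t-a)\chi+R_1+R_2+R_3$. Lemma A3 gives

$$\chi(t)-e^{-\sigma_n^2t^2/2}=\int_0^te^{-\sigma_n^2(t^2-s^2)/2}R(s)\,ds.\tag{A9}$$

**Step 1: A uniform bound.** Divide $\{3,\dots,n\}$ into three blocks, each of size at least $2p$. Write $D_i=D_{i1}+D_{i2}+D_{i3}$ accordingly. Telescope each difference of exponentials in (A4) over the blocks, as in

$$e^{\mathrm itD_i}-1=\sum_{r=1}^3(e^{\mathrm itD_{ir}}-1)\prod_{r'<r}e^{\mathrm itD_{ir'}}.$$

For $R_1$ there is one more term, with the factor $e^{\mathrm it\xi_{12}}-1$.

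In each resulting product, the factors of the form $e^{\mathrm iw}-1$ involve at most two blocks. Choose $B,B'$ inside a remaining block, and condition on all variables outside $B\cup B'$. The other exponentials then have conditional mean at most $\theta(t)$ in modulus. In the same way, $|\chi|\le\theta$.

We have $E|\xi_{12}|+E|D_{ir}|\le Cn^{-1/2}$ and $E(\xi_{12}^2|D_{ir}|)\le\sqrt n\,Ev^{3/2}$. The bound (A5) also holds for $D_{1r}D_{2r'}$. With (A6) and (A7), these give

$$|R_1|+|R_2|+|R_3|\le Ct^2\theta(t)(n^{-1/2}+b^{1/4}).$$

By Lemmata A4 and A5, $|R(t)|\le C_M\varepsilon$ on $|t|\le M/\varepsilon$. Hence (A9) yields

$$|\chi(t)-e^{-\sigma_n^2t^2/2}|\le C_M\,\varepsilon\min(|t|,|t|^{-1}),\qquad|t|\le M/\varepsilon.\tag{A10}$$

**Step 2: The leading terms.** Suppose that $f(0+)$ exists. For fixed $t$, Lemma A3 and (A7) give $R_1+R_2=o(\varepsilon)$. Lemmata A5 and A6 then give

$$R(t)=3\sigma^3\big(\pi A_2t|t|/m-\mathrm iA_1b^{1/4}t^2\big)e^{-\sigma^2t^2/2}+o(\varepsilon).$$

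By bounded convergence in (A9), $\chi(t/\sigma_n)=\chi^\circ(t)+o(\varepsilon)$ locally uniformly, where

$$\chi^\circ(t):=e^{-t^2/2}\big\{1+A_1b^{1/4}(\mathrm it)^3+\pi A_2|t|^3/m\big\}.$$

**Step 3: Inversion.** Let $F^\circ$ be the sum of the first three terms on the right of (4). It has limits $0$ and $1$ at $-\infty$ and $\infty$. Its derivative is integrable and uniformly bounded, and has Fourier transform $\chi^\circ$. Esseen's smoothing inequality (Feller [23], Section XVI.3) states that for $T>0$,

$$\sup_z|\Pr(S_n\le\sigma_nz)-F^\circ(z)|\le\frac1\pi\int_{-T}^T\frac{|\chi(t/\sigma_n)-\chi^\circ(t)|}{|t|}dt+\frac{24\sup|(F^\circ)'|}{\pi T}.$$

Take $T=\sigma_nM/\varepsilon$. By (A10), the integrand is at most $C_M\varepsilon\min(1,t^{-2})$. Step 2 and dominated convergence show that the integral is $o(\varepsilon)$. The last term is at most $C\varepsilon/M$, with $C$ free of $M$. Letting $M\to\infty$ proves (ii).

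The same inequality with $\Phi$ in place of $F^\circ$ proves (i), using (A10) alone.

For (iii), note that $(1-z^2)\phi(z)$ is even and $\Omega$ is odd, and neither vanishes identically. The supremum norm of a function is at least that of its even part and that of its odd part. Since $A_1,A_2>0$, (4) gives $d_n\ge c\varepsilon$. □

### Appendix A.7. Proof of Corollary 2

Since $nb\to\infty$, we have $1/m=o(b^{1/4})$ and $\|\xi\|_\infty\le Cb^{1/4}/(nb)=o(b^{1/4})$. Lemma A1(b) gives

$$n^2E\xi_{12}^4\le Cn^{-2}b\int_0^\infty\ell(x)^{-3}dx\le\frac C{n^2b}.$$

The variance formula for $U$-statistics yields

$$\operatorname{Var}\tilde\sigma^2\le n^2E\xi_{12}^4+n^3Ev^2,$$

$$\operatorname{Var}\tilde\mu\le C\big(n^5\lambda^2Ev^2+n^4\|\xi\|_\infty^2\lambda^2E\xi_{12}^2+n^3\|\xi\|_\infty^2Ev^2\big).$$

By (A6) and (A7), both are $O\{b\log(1/b)\}$. Chebyshev's inequality shows that

$$|\tilde\sigma^2-\sigma_n^2|\le b^{1/3}\qquad\text{and}\qquad|\tilde\mu-\mu_n|\le b^{1/3}$$

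outside an event of probability $O\{b^{1/3}\log(1/b)\}=o(b^{1/4})$.

When these two bounds hold, the rejection thresholds for $S_n/\sigma_n$ in the corollary are, respectively,

$$z+o(b^{1/4})\qquad\text{and}\qquad z+A_1b^{1/4}(z^2-1)+o(b^{1/4}),$$

with non-stochastic bounds on the remainders. Both statements now follow from (4). □
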